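# Twin-Pathway Learning Finds the Inverse Controller for Additive Disturbances Through Any Responsive Reflex Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation learning is meant to replace a reflex by a feedforward controller driven by an earlier cue. We give a rule that does this without any model of the reflex loop. Each predictive synapse is paired with a twin that carries noise, and each learns from the other's input. We assume that the disturbance adds to the motor command and is a causal linear function of the cue plus independent noise. The cue must be unaffected by the motor command, and must have finite Fisher information and a known or estimable score. The reflex loop, read through a bounded signal, may be any causal system: nonlinear, discontinuous, time-varying or adversarial. In every such loop, the squared distance of the weights from the solution is a supermartingale up to second order in the learning rate. With one muscle, a finite inverse controller in the span of the filters is learned almost surely from any initial weights, unless the correlation between reflex and motor noise tends to zero at all lags in a stated range. Several muscles require a rank condition. A second, nonlocal rule learns nonlinear inverse controllers in a given finite span of smooth features of a white Gaussian cue. For time-invariant loops with a known bound on their memory, it succeeds whenever any learner can.

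## 1 Introduction

Porr, von Ferber, and Wörgötter (2003) proposed that an organism can solve the inverse-controller problem using only its own reflex. It correlates an early cue with the later reaction until the reaction is no longer triggered. The environment gives no reward and the organism holds no model of it. Their convergence argument treats a linear environment, a short disturbance and filters that satisfy an orthogonality condition. The proposal itself is much wider, and the robot that motivated it is not a linear system.

The obstacle is that a reflex signal does not say how the command should have been different. That depends on the derivatives of the sensor signal with respect to earlier commands (Jordan & Rumelhart, 1992; Abdelghani, Lillicrap, & Tweed, 2008). Convergence theorems usually supply this information as a hypothesis. Feedback-error learning has been proved stable under positive-realness conditions (Miyamura & Kimura, 2002; Nakanishi & Schaal, 2004). Filtered-reference rules need the phase of the loop to within 90 degrees (Morgan, 1980). In a nonlinear loop even exact derivatives may not suffice, because descending the reflex energy can lead away from the solution.

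In this article we prove that no such information is needed. We keep two features of the original analysis: the disturbance enters where the motor command does, and the command does not act on the cue. We also require the cue to be random, with finite Fisher information and a known score. We then replace the linear reflex loop by an arbitrary causal system with a bounded read-out, and obtain three results.

1. For linear inverse controllers, one fixed correlation rule has no first-order drift away from the solution, in any loop (Theorem 1).
2. The same rule converges almost surely whenever the loop responds to motor noise, in a sense made precise by an empirical cross-correlation (Theorem 2). The sign, phase and nonlinearity of the response need not be known. Only an upper bound on its latency is used.
3. For a white Gaussian cue, a second rule learns nonlinear inverse controllers in a given feature span, unless the reflex is empirically independent of the learner's noise (Theorem 3). For time-invariant loops with bounded memory this gives an exact criterion for learnability (Corollary 2).

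The method is to avoid minimizing the reflex signal. The environment sees only the sum of command and disturbance. We arrange the learning so that the first-order change in the distance to the solution is a quantity which this sum cannot reveal.

Section 2 defines the rule. Section 3 describes the environment, derives the conservation law, proves convergence, applies the result to concrete loops and then treats nonlinear controllers. Section 4 discusses earlier work and limitations. The longer proofs are in the appendix.

## 2 The Twin-Pathway Learning Algorithm

Time is discrete, and all signals vanish at negative times. Epoch $k\ge1$ consists of the times $t_k+s$, $0\le s\le L$, where $t_k=(k-1)(L+1)$. Capitals denote the samples of the current epoch, as in $X(s)=x(t_k+s)$. For sequences indexed by $0,\dots,L$, we write $a*b$ for their convolution truncated at $L$. Norms are Euclidean.

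Consider first one cue $x$ and one muscle. The neuron receives the cue and a standard white Gaussian noise $\xi$ through two delay lines. During epoch $k$ its output is

$$v(t)=\sum_{s=0}^L\rho_k(s)\,x(t-s)+\sum_{s=0}^L w_k(s)\,\xi(t-s).\tag{2.1}$$

At the end of the epoch it reads a teaching signal $e_k$ with $|e_k|\le1$, for example the clipped reflex input. The weights then change by

$$\rho_{k+1}(s)=\rho_k(s)-\mu_k\,e_k\,\Xi(s),\qquad w_{k+1}(s)=w_k(s)+\mu_k\big(e_k\,S(s)-\gamma w_k(s)\big).\tag{2.2}$$

Here $\mu_k$ is the learning rate and $\gamma$ is a leak. For a standard white Gaussian cue, $S=X$. Each synapse thus learns from the input of the other pathway, and the two pathways learn with opposite signs. The synapse with delay $s$ uses the sample taken $L-s$ steps before the read-out.

For a general cue, $S$ is its score. We assume the following.

**(C)** Given the cue before $t_k$, the vector $X$ has a density $f_k\in W^{1,1}$. Its score $S=-\nabla\log f_k(X)$ has conditional second moment at most a constant $J$.

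Independent samples from a density $f$ with finite Fisher information satisfy (C), with $S(s)=-f'(X(s))/f(X(s))$. So does a Gaussian autoregressive cue, for which $S$ is a linear function of recent samples. The score depends on the cue alone.

Now take $m$ muscles, $p$ teaching signals and $q$ cues, indexed by $i$, $b$ and $c$. We use independent standard white Gaussian noises $\xi_{ibc}$, and the vector $e_k\in\mathbb R^p$ satisfies $|e_k|\le1$. Dropping the epoch index, the rule is

$$
\begin{aligned}
v_i(t)&=\sum_{c,s}\rho_{ic}(s)\,x_c(t-s)+\sum_{b,c,s}w_{bc}(s)\,\xi_{ibc}(t-s),\\
\rho&\leftarrow\rho-\mu_k\,\Pi\Big(\sum_b e_b\,\Xi_{ibc}\Big)_{ic},\\
w_{bc}&\leftarrow w_{bc}+\mu_k\,(e_b\,S_c-\gamma w_{bc}).
\end{aligned}\tag{2.3}
$$

The map $\Pi$ is the orthogonal projection onto a subspace $\mathcal H$ of admissible filters, such as the span of a bank of truncated resonators. For the full delay line, $\Pi$ is the identity. The initial weights are arbitrary fixed values with $\rho_1\in\mathcal H$.

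## 3 Analysis of the Closed Loop

**3.1 The Reflex Loop as an Unknown Causal System.** The body is driven by the reflex command and by

$$y=v+d,\qquad d(t)=-\sum_{a\ge0}H(a)\,x(t-a)+n(t)+d_0(t).\tag{3.1}$$

The unknown causal filter $H$ is the inverse controller. In the notation of Porr et al. (2003), it is $-P_1^{-1}e^{-sT}$, with $P_{01}=0$. The motor noise $n$ is white Gaussian with covariance $\sigma^2I$, where $\sigma>0$ may be arbitrarily small. If the body has no such noise, the learner can add it. The term $d_0$ is any further disturbance. It is a function of a random element $\omega$, which holds all randomness internal to the environment. We assume that $x,\xi,n,\omega$ are independent.

Let $\mathcal F_k$ be generated by $\omega$ and by $x,\xi,n$ before time $t_k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Once the reflex loop is closed, the reflex input $x_0$ is a causal function of $y$ and $\omega$. We use only the following consequence.

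**(E)** The teaching signal $e_k$ is a measurable function of the variables generating $\mathcal F_k$ and of the current input $Y$, and $|e_k|\le1$.

This allows contact sensors, backlash, unlimited memory, instability and arbitrary changes over time. It also allows an opponent who knows $H$, the rule and the current weights.

Put $\rho_*=(H(0),\dots,H(L))$ and assume $\rho_*\in\mathcal H$, which is automatic for the full delay line. With $\Delta_k=\rho_k-\rho_*$, the input during an epoch is

$$Y_i=\sum_c\Delta_{ic}*X_c+\sum_{b,c}w_{bc}*\Xi_{ibc}+N_i+U_i,\tag{3.2}$$

where $U$ is $\mathcal F_k$-measurable. In particular, the taps of $H$ beyond lag $L$ contribute only to $U$.

**3.2 Conservation of the Distance to the Inverse Controller.** Define the observed and mean sensitivities of epoch $k$ by

$$\hat g_{bi}(\tau)=\sigma^{-2}e_b\,N_i(L-\tau),\qquad g=\mathbb E_k\,\hat g,\qquad 0\le\tau\le L.\tag{3.3}$$

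They appear only in the analysis. The learner never computes them.

**Lemma 1.** *Under (C) and (E),*

$$\mathbb E_k[e_bS_c(s)]=\sum_i(g_{bi}*\Delta_{ic})(L-s),\qquad \mathbb E_k[e_b\,\Xi_{ibc}(s)]=(g_{bi}*w_{bc})(L-s).\tag{3.4}$$

*Consequently*

$$\sum_{b,c}\big\langle w_{bc},\mathbb E_k[e_bS_c]\big\rangle=\sum_{i,b,c}\big\langle\Delta_{ic},\mathbb E_k[e_b\,\Xi_{ibc}]\big\rangle.\tag{3.5}$$

*Proof.* Let a random vector $Z$ have density $f\in W^{1,1}$ and score $T$. Let $F$ be bounded, measurable and invariant under translations along a vector $u$. Then $\int F(z)f(z+\lambda u)\,dz$ does not depend on $\lambda$. Translates of $f$ are differentiable in $L^1$, so differentiating at $\lambda=0$ gives

$$\mathbb E[F(Z)\langle u,T\rangle]=0.\tag{3.6}$$

Apply this conditionally on $\mathcal F_k$, with $Z=(X,\Xi,N)$, $T=(S,\Xi,N/\sigma^2)$ and $F=e_b$. By (E), every direction that leaves $Y$ unchanged is admissible.

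For the first identity, raise $X_c(s)$ by one and lower $N_i(r)$ by $\Delta_{ic}(r-s)$ for all $i$ and all $r\ge s$. For the second, raise $\Xi_{ibc}(s)$ by one and lower $N_i(r)$ by $w_{bc}(r-s)$ for all $r\ge s$. By (3.2) both moves preserve $Y$, and (3.6) becomes (3.4).

Convolution is commutative and associative, so both sides of (3.5) equal $\sum_{i,b,c}(g_{bi}*\Delta_{ic}*w_{bc})(L)$. ∎

For one cue and one muscle, (3.5) has a direct meaning. Shifting the cue by $w$ and the noise by $-\Delta$ changes $Y$ by $\Delta*w-w*\Delta=0$. No environment can detect this shift. Its score is $\langle w,S\rangle-\langle\Delta,\Xi\rangle$, which is the factor through which $e_k$ changes, to first order, the squared distance

$$V_k=|\rho_k-\rho_*|^2+|w_k|^2 .$$

**Theorem 1.** *Assume (C) and (E), and put $C=2J+mpq(L+1)$. For deterministic rates $\mu_k\ge0$ with $0\le\gamma\mu_k\le\frac12$, rule (2.3) satisfies*

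$$\mathbb E_kV_{k+1}\le V_k-\gamma\mu_k|w_k|^2+C\mu_k^2.\tag{3.7}$$

*In particular, fix $K\ge2$ and $\varepsilon>0$, and take $w_1=0$, $\mu_k=\mu=\varepsilon/\sqrt{CK}$ and $\gamma=1/(K\mu)$. Then $\mathbb EV_k\le V_1+\varepsilon^2$ for $k\le K+1$, and*

$$\mathbb E\Big|\frac1K\sum_{k=1}^Ke_k\otimes S_k\Big|^2\le\frac{4C\,(V_1+\varepsilon^2)}{\varepsilon^2K}.\tag{3.8}$$

*Proof.* Expand $V_{k+1}$. Since $\Delta_k\in\mathcal H$, the projection drops out of the cross term. By (3.5), the first-order terms containing $e_k$ cancel in conditional mean, leaving $-2\gamma\mu_k|w_k|^2$. The second-order terms are at most $\mu_k^2(|\Xi|^2+2|S|^2+2\gamma^2|w_k|^2)$. This gives (3.7).

For the stated constants, $\gamma\mu=1/K$. Summing (3.7) bounds both $\mathbb EV_k$ and $K^{-1}\sum_{k\le K}\mathbb E|w_k|^2$ by $V_1+\varepsilon^2$. Summing the update of $w$ gives

$$\frac1K\sum_{k=1}^Ke_k\otimes S_k=\frac1{K\mu}\Big(w_{K+1}+\frac1K\sum_{k=1}^Kw_k\Big).$$

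The triangle inequality in $L^2$ yields (3.8). ∎

For one muscle, a standard white cue, $d_0=0$ and $H$ vanishing beyond lag $L$, the power of $y$ at the read-out is $\mathbb EV_k+\sigma^2$. Theorem 1 then says that in every loop the reflex is decorrelated from the cue at rate $K^{-1/2}$, while this power rises by at most $\varepsilon^2$.

**3.3 Global Convergence.** From here on, $\mu_k=\mu/k$, with arbitrary constants $\mu,\gamma>0$. Let

$$\bar g_K=\frac1K\sum_{k=1}^K\hat g_k$$

be the empirical cross-correlation between teaching signal and motor noise, divided by $\sigma^2$. We call the loop *responsive* on a run if the smallest singular value of the map $\Delta\mapsto\bar g_K*\Delta$ on $\mathcal H$ does not tend to zero. The sequence $\bar g_K$ need not converge.

**Theorem 2.** *Under (C) and (E), the following hold almost surely for rule (2.3).*

*(a) We have $w_K\to0$, the distance $|\rho_K-\rho_*|$ converges, and*

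$$\bar g_K*(\rho_K-\rho_*)\to0.\tag{3.9}$$

*(b) If the loop is responsive, then $\rho_K\to\rho_*$.*

*(c) Let $m=1$, and let the filters in $\mathcal H$ vanish beyond lag $L_0$. If $\bar g_K(\tau)$ fails to tend to zero for some $\tau\le L-L_0$, then the loop is responsive and $\rho_K\to\rho_*$.*

*(d) Let $m=1$ and $\tau\le L$. If $\liminf_K\max_{r\le\tau}|\bar g_K(r)|>0$, then $\rho_K(a)\to H(a)$ for every $a\le L-\tau$, even if $H$ has infinite length.*

*The theorem remains true if $S_k$ is replaced by an estimate $\hat S_k$, computed from the cue observed so far, with $\sum_k k^{-1}\mathbb E|\hat S_k-S_k|^2<\infty$.*

*Proof.* Define $\hat A_k$ on $\mathcal H$ by $(\hat A_k\Delta)(s)=(\hat g_k*\Delta)(L-s)$, and put $A_k=\mathbb E_k\hat A_k$. By (3.4), the conditional means of the two correlation terms in (2.3) are $A_k\Delta_k$ for $w$ and $A_k^{\mathsf T}w_k$ for $\rho$. These terms and $\hat A_k$ have bounded conditional second moments. Lemma 2 in appendix A.1 therefore gives (a). An estimated score enters that lemma as the perturbation $\epsilon_k=e_k\otimes(\hat S_k-S_k)$.

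Under the hypothesis of (b), equation (3.9) forces $\Delta_K\to0$ along a subsequence. Since $|\Delta_K|$ converges, its limit is zero.

The $g_k$ are uniformly bounded, and $K^{-1}\sum_{k\le K}(\hat g_k-g_k)\to0$ by the strong law for martingales. Hence $\bar g_K$ is bounded. For scalar sequences, the first nonzero index of a convolution is the sum of the first nonzero indices of its factors, provided that this sum is at most $L$.

In (c), some limit point $\bar g$ is nonzero at a lag $\tau\le L-L_0$. Convolution with $\bar g$ is then injective on $\mathcal H$, so the loop is responsive.

In (d), every limit point $(\bar g,\Delta)$ of $(\bar g_K,\Delta_K)$ satisfies $\bar g*\Delta=0$, and $\bar g$ is nonzero at some lag at most $\tau$. Hence $\Delta(a)=0$ for $a\le L-\tau$. ∎

Because $w_K\to0$, the twin pathway falls silent in every environment.

**3.4 Application to Concrete Reflex Loops.** Responsiveness can be verified from the structure of the loop. Call a signal $z$ *bounded on average* if $\limsup_TT^{-1}\sum_{t<T}|z(t)|<\infty$ almost surely.

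**Corollary 1.** *Assume (C), and let $x$ and $d$ be bounded on average. Suppose that, for some $\tau\le L$, the teaching signals at the read-out times $t=t_k+L$ are*

$$e_b=\varphi_b\Big(\sum_{r=0}^{\tau}\beta_b(r)\,y(t-r)+z_b(t)\Big).\tag{3.10}$$

*Here the $\beta_b(r)$ are fixed row vectors, and each $\varphi_b$ is monotone and nonconstant with $|\varphi_b|\le p^{-1/2}$. The term $z_b(t)$ is any measurable function of $\omega$ and of $y$ before time $t-\tau$ such that $|z_b(t)|\le\lambda+\sum_r\lambda_r|y(t-r)|$, for constants $\lambda,\lambda_r\ge0$ with $\sum_r\lambda_r<\infty$. Then, almost surely:*

*(i) if $m=1$ and $\beta\ne0$, then $\rho_K(a)\to H(a)$ for all $a\le L-\tau$;*

*(ii) if $\tau=L$ and $\Delta\mapsto\beta*\Delta$ is injective on $\mathcal H$, then $\rho_K\to\rho_*$.*

The proof is in appendix A.2. In (i), everything that follows the first response may be nonlinear and time-varying. The signs are arbitrary, and the sensor may be binary.

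Part (ii) covers every stable linear reflex loop whose transfer matrix has full column rank, for a fixed finite bank and all sufficiently large $L$. Indeed, the kernels of the truncated convolutions decrease with $L$ and have trivial intersection.

Monotonicity is not essential, as the next example shows. In it, exact gradient descent fails and the twin rule succeeds.

*Example.* Take $m=p=q=1$, a standard white Gaussian cue and $d_0=0$. Let $H$ and the filters in $\mathcal H$ vanish beyond lag $L_0$. Let the sensor have limited range:

$$e_k=\varphi\big(y(t_k+L-\tau)\big),\qquad\varphi(y)=ye^{-y^2},\qquad\tau\le L-L_0.$$

For fixed weights and $w=0$, the mean square of $e_k$ is $u(1+4u)^{-3/2}$, where $u=|\Delta|^2+\sigma^2$. This decreases for $u>\frac12$. From any start with $\Delta\ne0$ and $u>\frac12$, its gradient flow therefore sends $|\Delta|$ to infinity.

Under rule (2.3), the sensor's argument is conditionally Gaussian. Its variance is at most $\sigma^2+V_k$, and its mean is at most $|w_k||\Xi_{k-1}|$ in modulus. A centered Gaussian variable of variance $u$ gives $\mathbb E\varphi'=(1+2u)^{-3/2}$. Hence

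$$g_k(\tau)=\mathbb E_k\varphi'\ge(1+2\sigma^2+2V_k)^{-3/2}-\|\varphi''\|_\infty|w_k||\Xi_{k-1}|.$$

Since $V_k$ is bounded and $w_k\to0$, we get $\liminf\bar g_K(\tau)>0$. Theorem 2(c) gives $\rho_K\to\rho_*$ from every start.

**3.5 Nonlinear Inverse Controllers.** Two restrictions remain. The controller is linear, and a sensor such as an indicator of $|y|>1$ can be informative while being uncorrelated with the noise. We now remove both, at the price of a nonlocal rule and noise that does not fade.

Take one muscle and a standard white Gaussian cue. Let $\psi:\mathbb R^{L_0+1}\to\mathbb R^D$ be continuously differentiable with bounded derivative, and suppose that no nonzero combination of its components is constant. Let $L\ge2L_0$, put $\psi_t=\psi(x(t),\dots,x(t-L_0))$, and replace (2.1) and (3.1) by

$$v(t)=\rho_k\cdot\psi_t+\xi(t),\qquad d(t)=-\rho_*\cdot\psi_t+n(t)+d_0(t).\tag{3.11}$$

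The loop is still subject only to (E).

List all pairs $(F_j,s_j)$ in which $0\le s_j\le L$ and $F_j(e,X,\Xi)$ is the cosine or sine of $\alpha\cdot e+\theta\cdot X+\zeta\cdot\Xi$, with rational coefficients. Put $a_j=2^{-j}/(1+|\theta|+|\zeta|)$ and $\Psi(r)=\psi_{t_k+r}$. For $j\le k$ define

$$
\begin{aligned}
c_{k,j}&=a_j\Big(X(s_j)F_j-\frac{\partial F_j}{\partial X(s_j)}\Big),\\
\hat A_{k,j}&=a_j\sum_{r=0}^L\Big(\Xi(r)F_j-\frac{\partial F_j}{\partial\Xi(r)}\Big)\frac{\partial\Psi(r)}{\partial X(s_j)}\in\mathbb R^D.
\end{aligned}\tag{3.12}
$$

The derivatives of $F_j$ are taken with $e$ fixed, and both quantities are zero for $j>k$. Starting from $w_1=0$ and any $\rho_1$, the rule is

$$\rho_{k+1}=\rho_k-\mu_k\sum_jw_{k,j}\hat A_{k,j},\qquad w_{k+1}=w_k+\mu_k(c_k-\gamma w_k).\tag{3.13}$$

Only finitely many weights are active in each epoch. Write $\Xi^+=(\Xi(r))_{2L_0\le r\le L}$.

**Theorem 3.** *In the setting of (3.11) to (3.13), assume (E). Almost surely, $|\rho_K-\rho_*|$ converges and at least one of the following holds:*

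*(a) $\rho_K\to\rho_*$;*

*(b) under every weak limit point of the empirical laws of $(e_k,X_k,\Xi_k^+)$, $k\le K$, the three components are independent.*

In case (b), the reflex shows no lasting statistical trace of either the cue or the recent noise. For the following class of loops, that happens only when learning is impossible.

**Corollary 2.** *In the setting of Theorem 3, let $d_0=0$ and $M\le L-2L_0$. Let the real-valued reflex input vanish for $t<M$ and afterward be*

$$x_0(t)=\mathcal N\big(y(t),\dots,y(t-M),\omega_t\big),$$

*with $\mathcal N$ measurable and the $\omega_t$ independent and identically distributed. Take $e_k=\tanh x_0(t_k+L)$, and let $P_{\mathbf y}$ be the law of $\mathcal N(\mathbf y,\omega_0)$.*

*If $\mathbf y\mapsto P_{\mathbf y}$ is not constant Lebesgue-almost everywhere, then $\rho_K\to\rho_*$ almost surely, for every $\rho_*$ and every start. If it is constant almost everywhere, then no causal learner observing $x$ and $x_0$ converges almost surely to $\rho_*$ for two different values of $\rho_*$.*

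Both proofs are in the appendix.

## 4 Discussion

We have shown that an inverse controller can be learned through a reflex loop about which almost nothing is assumed. The additive entry of the disturbance does the work that a model of the body would otherwise do. It guarantees that a change in the cue can be undone by a change in the command, whatever the body does with their sum.

Using the reflex as the teaching signal goes back to feedback-error learning (Kawato, Furukawa, & Suzuki, 1987) and to input correlation learning (Porr & Wörgötter, 2006). Verduzco-Flores, Dorrell, and De Schutter (2020) derive differential Hebbian rules heuristically for errors that are monotone in the command, and add reinforcement learning for other cases. Galatolo and Lippi (2026) prove existence and local stability of equilibria for averaged gradient adaptation under mixing assumptions. Our convergence results are global, concern the stochastic rule itself and assume no mixing of the loop.

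Noise has long been used to identify an unknown path (Eriksson & Allie, 1989) or to estimate the gradient of a cost (Fiete & Seung, 2006). Closest to our mirrored timing is iterative learning control with time-reversed experiments (Ye & Wang, 2005; Bolder, Kleinendorst, & Oomen, 2018; Aarnoudse & Oomen, 2021). There, a linear time-invariant plant is made to apply its own adjoint. Lemma 1 shows that an averaged form of this identity survives in every causal loop. What it yields is a conserved distance, and the example of section 3.4 shows that this can succeed where the gradient fails.

Two further ingredients are borrowed. Equation (3.6) is the integration by parts of Stein (1981), related to the theorem of Bussgang (1952) and to the average-derivative estimator of Stoker (1986). The antisymmetric coupling of two sets of weights is the saddle-point iteration of Arrow, Hurwicz, and Uzawa (1958), in the form used for temporal-difference learning by Sutton et al. (2009). To our knowledge, their combination into rules that converge through arbitrary responsive loops is new.

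The limits of the results are as follows.

- The rules differ from ISO learning, and we make no convergence claim for ISO learning itself.
- If the motor command acts on the cue, that effect must first be removed, for instance by an exact efference copy.
- The inverse controller must be causal and representable in the sense stated in section 3. In Theorem 2(d), the last $\tau$ taps are shown only to stay bounded.
- Weights are held fixed within each epoch.
- We give a rate for decorrelation, but none for the weights.

Learning the efference copy at the same time as the controller is the natural next problem.

## Appendix

**A.1 The Convergence Lemma.** We use the theorem of Robbins and Siegmund (1971). Suppose that nonnegative adapted sequences satisfy

$$\mathbb E_kV_{k+1}\le(1+\alpha_k)V_k+\beta_k-\zeta_k,$$

with $\sum\alpha_k$ and $\sum\beta_k$ almost surely finite. Then, almost surely, $V_k$ converges and $\sum\zeta_k<\infty$.

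**Lemma 2.** *Let $\Delta_k$ take values in a Euclidean space and $w_k$ in a separable Hilbert space, with fixed initial values and*

$$\Delta_{k+1}=\Delta_k-\mu_kr_k,\qquad w_{k+1}=w_k+\mu_k(c_k+\epsilon_k-\gamma w_k),\qquad\mu_k=\mu/k,$$

*where $\mu,\gamma>0$. Let $r_k,c_k,\epsilon_k$ and linear maps $\hat A_k$ be $\mathcal F_{k+1}$-measurable, and put $A_k=\mathbb E_k\hat A_k$. Suppose that*

$$\mathbb E_kc_k=A_k\Delta_k,\qquad\mathbb E_kr_k=A_k^{\mathsf T}w_k,\qquad\sum_k\mu_k\mathbb E|\epsilon_k|^2<\infty,$$

*and that, for a constant $C$,*

$$\mathbb E_k\big(|c_k|^2+\|\hat A_k\|^2\big)\le C,\qquad\mathbb E_k|r_k|^2\le C(1+|w_k|^2).$$

*Then, almost surely, $w_K\to0$, $|\Delta_K|$ converges, and*

$$\max_{\eta K\le k\le K}|\Delta_k-\Delta_K|\to0\quad\text{for every }0<\eta<1,\tag{A.1}$$

$$\frac1K\sum_{k\le K}c_k\to0,\qquad\Big(\frac1K\sum_{k\le K}\hat A_k\Big)\Delta_K\to0.\tag{A.2}$$

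*Proof.* Put $V_k=|\Delta_k|^2+|w_k|^2$. In $\mathbb E_kV_{k+1}$, the terms $\langle w_k,A_k\Delta_k\rangle$ cancel. Using $2\langle w_k,\epsilon_k\rangle\le\gamma|w_k|^2+|\epsilon_k|^2/\gamma$, we obtain, for a constant $C'$,

$$\mathbb E_kV_{k+1}\le(1+C'\mu_k^2)V_k-\gamma\mu_k|w_k|^2+C'\mu_k^2+C'\mu_k\mathbb E_k|\epsilon_k|^2.$$

Thus $\sup_k\mathbb EV_k<\infty$. Almost surely, $V_k$ converges and $\sum\mu_k|w_k|^2<\infty$.

The martingales

$$\sum\mu_k(c_k-\mathbb E_kc_k),\qquad\sum\mu_k(r_k-\mathbb E_kr_k),\qquad\sum\mu_k(\hat A_k-A_k)$$

are bounded in $L^2$, so they converge almost surely. Also $\sum\mu_k|\epsilon_k|^2<\infty$ almost surely. Fix a run on which all these statements hold.

Since $\|A_k\|\le\sqrt C$, the number $B=\sup_k|A_k\Delta_k-\gamma w_k|$ is finite. For fixed $\eta>0$, convergence of the first martingale and the Cauchy–Schwarz inequality for the $\epsilon_k$ give

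$$\max_{K\le k\le(1+\eta)K}|w_k-w_K|\le B\mu\eta+o(1).$$

Suppose that $|w_K|\ge2a>0$ infinitely often, and choose $\eta$ with $B\mu\eta<a$. Then infinitely many of these windows each contribute at least $a^2\mu\log(1+\eta)-o(1)$ to $\sum\mu_k|w_k|^2$. This is impossible. Hence $w_K\to0$, and $|\Delta_K|$ converges.

For $\eta K\le k\le K$, convergence of the second martingale gives

$$|\Delta_k-\Delta_K|\le\sqrt C\sum_{\eta K\le j\le K}\mu_j|w_j|+o(1).$$

The sum of these $\mu_j$ is bounded and $w_j\to0$. This proves (A.1).

Summation by parts in the recursion for $w$ yields

$$\frac1K\sum_{k\le K}(c_k+\epsilon_k)=\frac{w_{K+1}}\mu+\Big(\gamma-\frac1\mu\Big)\frac1K\sum_{k\le K}w_k\to0.$$

By Kronecker's lemma, the averages of $|\epsilon_k|^2$, of $c_k-A_k\Delta_k$ and of $\hat A_k-A_k$ tend to zero. Hence the averages of $c_k$ and of $A_k\Delta_k$ tend to zero.

Finally, (A.1) gives

$$\limsup_K\Big|\frac1K\sum_{k\le K}A_k(\Delta_k-\Delta_K)\Big|\le2\eta\sqrt C\,\sup_k|\Delta_k|$$

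for every $\eta\in(0,1)$. This proves the second part of (A.2). ∎

**A.2 Proof of Corollary 1.** Let $t=t_k+L$. Let $\mathcal G_k$ be generated by $\omega$, the whole processes $x$ and $\xi$, and $n$ before time $t-\tau$. The weights are fixed during the epoch, so the argument of $\varphi_b$ has the form

$$m_{bk}+\sum_{r\le\tau}\beta_b(r)\,n(t-r),$$

with $m_{bk}$ measurable for $\mathcal G_k$.

If $\beta_b\ne0$, put $\sigma_b=\sigma|\beta_b|$. Regressing $n(t-r)$ on the Gaussian sum gives, for $r\le\tau$,

$$\mathbb E[\hat g_{k,b}(r)\mid\mathcal G_k]=\chi_b(m_{bk})\,\beta_b(r),\qquad\chi_b(u)=\sigma_b^{-1}\mathbb E[Z\varphi_b(u+\sigma_bZ)],$$

where $Z$ is standard Gaussian. The function $\chi_b$ is bounded and continuous. Pairing $Z$ with $-Z$ shows that it has a constant strict sign, because $\varphi_b$ is monotone and nonconstant. If $\beta_b=0$, the identity holds with $\chi_b=1$.

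By Theorem 2(a), the weights are bounded. Thus $y$ is bounded on average, and so is $m_{bk}$. For some finite random $R$, at least half of the indices $k\le K$ therefore satisfy $|m_{bk}|\le R$ for all large $K$. The averages of $\chi_b(m_{bk})$ consequently stay away from zero.

By the strong law for martingales, every limit point $\bar g$ of $\bar g_K$ satisfies $\bar g_b(r)=\kappa_b\beta_b(r)$ for $r\le\tau$, with all $\kappa_b\ne0$. Part (i) follows from Theorem 2(d), and part (ii) from Theorem 2(b). ∎

**A.3 Proof of Theorem 3.** Condition on $\mathcal F_k$ and $N$, and change variables from $(X,\Xi)$ to $(X,Y')$, where $Y'(r)=\Delta_k\cdot\Psi(r)+\Xi(r)$. By (E), $e_k$ is now a function of $Y'$ alone.

With $\phi$ the standard Gaussian density, differentiate

$$F_j\big(e_k,X,Y'-\Psi\Delta_k\big)\,\phi(X)\,\phi(Y'-\Psi\Delta_k)$$

with respect to $X(s_j)$ at fixed $Y'$. The derivative is integrable, and its integral is zero. This is the identity

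$$\mathbb E_kc_{k,j}=\mathbb E_k\hat A_{k,j}\cdot\Delta_k.$$

The choice of $a_j$ gives $|c_k|\le C(1+|X|)$ and $\|\hat A_k\|\le C(1+|\Xi|)$ for a constant $C$. Lemma 2 therefore applies, with $w_k\in\ell^2$ and $r_k=\hat A_k^{\mathsf T}w_k$. In particular, $|\Delta_K|$ converges.

Suppose that its limit is positive. Almost surely, the empirical laws of $(X_k,\Xi_k)$ converge to the standard Gaussian law and have bounded second moments. So the empirical laws of $(e_k,X_k,\Xi_k)$ are tight, and integrals of continuous functions of linear growth pass to their limits.

From any subsequence, extract a further one along which these laws tend to some $\Lambda$ and $\Delta_K\to\Delta\ne0$. For $s\ge L_0$, put

$$Q_{rs}(X)=\Delta\cdot\frac{\partial\Psi(r)}{\partial X(s)}.$$

This vanishes for $r<s$. Otherwise it is a bounded continuous function of the current epoch's cue alone.

Write $E=\exp i(\alpha\cdot e+\theta\cdot X+\zeta\cdot\Xi)$. Equation (A.2) gives

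$$\int\big(X(s)-i\theta_s\big)E\,d\Lambda=0\qquad(0\le s\le L),\tag{A.3}$$

$$\sum_r\int Q_{rs}(X)\big(\Xi(r)-i\zeta_r\big)E\,d\Lambda=0\qquad(L_0\le s\le L).\tag{A.4}$$

These hold first for rational coefficients, and then for all real coefficients by continuity.

Let $f(\alpha,\theta,\zeta)$ be the characteristic function of $\Lambda$. Equation (A.3) says that $\partial f/\partial\theta_s=-\theta_sf$. Hence $f=e^{-|\theta|^2/2}f(\alpha,0,\zeta)$, so $X$ is independent of $(e,\Xi)$ under $\Lambda$.

Equation (A.4) now factorizes:

$$\sum_r\mathbb E\big[Q_{rs}(X)e^{i\theta\cdot X}\big]\,m_r(\alpha,\zeta)=0,\qquad m_r=\int\big(\Xi(r)-i\zeta_r\big)e^{i(\alpha\cdot e+\zeta\cdot\Xi)}\,d\Lambda.$$

Since $\Delta\cdot\psi$ is not constant, there is a smallest lag $a\le L_0$ on which it depends. Then $Q_{rs}\equiv0$ for $r<s+a$, while $Q_{s+a,s}\not\equiv0$ whenever $s+a\le L$. By uniqueness of Fourier transforms, the coefficient of $m_{s+a}$ is nonzero for some $\theta$.

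Taking $s=L-a,L-a-1,\dots,L_0$ in turn, we obtain $m_r\equiv0$ for $L_0+a\le r\le L$. In particular, $\partial f/\partial\zeta_r=-\zeta_rf$ at $\theta=0$ for every $r\ge2L_0$. Thus $e$ is independent of $\Xi^+$. Together with the independence of $X$ from $(e,\Xi)$, this proves (b). ∎

**A.4 Proof of Corollary 2.** Suppose that $\lim|\Delta_K|>0$ with positive probability. Define

$$h_\alpha^0(\mathbf y)=\int e^{i\alpha\tanh u}\,P_{\mathbf y}(du).$$

Let $h_\alpha$ be its convolution with the Gaussian law of $M+1$ samples of $n$. This function is bounded and continuous. Let $W_\Delta$ be the vector with components $\Delta\cdot\Psi(r)+\Xi(r)$, for $r=L,\dots,L-M$. It depends only on $X$ and $\Xi^+$.

Condition on the values of $\omega_t,x,\xi,n$ before $t_k$. The conditional mean of $\exp i(\alpha e_k+\theta\cdot X_k+\zeta\cdot\Xi_k^+)$ is then $\Gamma(\Delta_k)$, where

$$\Gamma(\Delta)=\mathbb E\big[h_\alpha(W_\Delta)\,e^{i(\theta\cdot X+\zeta\cdot\Xi^+)}\big]$$

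is continuous in $\Delta$. Along a subsequence with $\Delta_K\to\Delta$, the strong law for martingales and (A.1) show that the empirical means tend to $\Gamma(\Delta)$, for all rational coefficients.

By Theorem 3(b), these limits factorize. Hence $h_\alpha(W_\Delta)$ is almost surely constant. Since $W_\Delta$ has an everywhere positive density, $h_\alpha$ is constant.

Gaussian convolution is injective on bounded measurable functions modulo null sets. So $h_\alpha^0$ is constant almost everywhere for every rational $\alpha$, and therefore so is $P_{\mathbf y}$. This proves the first assertion.

Conversely, suppose that $P_{\mathbf y}=P$ almost everywhere. Under any causal learner, each $y(t)$ contains a fresh Gaussian term. Every input window therefore has a density and almost surely avoids the exceptional set.

By induction, the $x_0(t)$ for $t\ge M$ are independent with law $P$, and independent of the cue and of the learner's random numbers. The law of everything that the learner observes is thus the same for all $\rho_*$. Its estimates cannot have two different almost sure limits. ∎
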